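# The Best Possible Accuracy of Approximate Secular Equations for the Cubic Regularization Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Yue and Ng solve the cubic regularization subproblem by replacing its secular function with one that has few poles and does not depend on the regularization parameter $\rho$. We determine how accurate such a replacement can be. Consider $m$ real poles with positive weights, and measure the largest error in the root over all $\rho>0$. As $m\to\infty$, the optimal error on the worst easy-case instance, in any dimension, is asymptotic to
$$\frac{256}{e}\,(\lambda_n-\lambda_1)\,\sqrt m\;e^{-2\pi\sqrt m},$$
where $\lambda_1$ and $\lambda_n$ are the extreme Hessian eigenvalues. The upper bound needs no eigenvalue gap. It is attained by projecting onto one eigenvector, the gradient and at most $m-2$ solutions of shifted linear systems. The lower bound is attained by an explicit instance of dimension at most $m+\sqrt m$. For Gaussian random Hessians, with the dimension sent to infinity first, the optimal error is asymptotically half of the worst case.

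## 1 Introduction

A step of the cubic regularization method [12] is a solution of the cubic regularization subproblem (CRS)
$$\min_{x\in\mathbb R^n}\; b^Tx+\tfrac12x^TAx+\tfrac{\rho}{3}\|x\|^3,$$
where $A$ is symmetric and $\rho>0$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_i$. Put $c_i=-b^Tv_i$ and $\Delta=\lambda_n-\lambda_1$. We assume that $\Delta>0$ and that the CRS is in the easy case, $c_1\ne0$. The minimizer is then $-(A+\sigma^*I)^{-1}b$, where $\sigma^*=\sigma^*(\rho)$ is the unique root in $(\max\{0,-\lambda_1\},\infty)$ of the secular equation [6, 12]
$$\phi(\sigma):=\sum_{i=1}^n\frac{c_i^2}{(\lambda_i+\sigma)^2}=\frac{\sigma^2}{\rho^2}.$$

Gao, Yue and Ng [9] keep the first $m$ terms and replace all other eigenvalues by one number $\mu$. They bound the error in the root by the first or second power of $\max_{i>m}|\lambda_i-\mu|$, with constants that grow as $\lambda_m-\lambda_1$ shrinks.

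Their equations do need a favorable spectrum. Take $A=\operatorname{diag}(-1,\dots,-1,1)$ of order $m+2$, with the coordinate eigenvectors, $b=(\delta,\dots,\delta,1,1)$ and $\rho^2=18/5$. Both recommended values of $\mu$ are $0$. As $\delta\to0$, the true root tends to $2$ and the approximate root to $(36/5)^{1/4}<1.64$, for every $m$. This leads us to ask what the best equation of the same shape can achieve.

**Definition 1.** An *$m$-pole approximate secular equation* (ASE) is an equation
$$\hat\phi(\sigma):=\sum_i\frac{a_i}{(\mu_i+\sigma)^2}=\frac{\sigma^2}{\rho^2}$$
with between $1$ and $m$ terms, where $a_i>0$ and $\mu_i\in\mathbb R$ do not depend on $\rho$. By monotonicity it has a unique root $\hat\sigma(\rho)$ in $(\max\{0,-\min_i\mu_i\},\infty)$. We set
$$\mathcal E_m(A,b)=\inf_{\hat\phi}\ \sup_{\rho>0}\,|\hat\sigma(\rho)-\sigma^*(\rho)|,\qquad \varepsilon_m=\frac{256}{e}\sqrt m\,e^{-2\pi\sqrt m}.$$

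Both equations analyzed in [9] are $(m+1)$-pole ASEs. Independence of $\rho$ is useful because adaptive methods [6] change $\rho$, and keep $A$ and $b$, after each rejected step. It is also what makes the question meaningful, since one pole can reproduce the root for a single $\rho$.

Our main result, Theorems 1 and 2, is that
$$\sup_{n,A,b}\frac{\mathcal E_m(A,b)}{\lambda_n-\lambda_1}=(1+o(1))\,\varepsilon_m\qquad(m\to\infty).$$
Theorem 3 shows that the random matrix model of [9], in the limit $n\to\infty$, has asymptotically half this error. These results concern the size of the equation. Forming our equation takes shifted linear solves, and we make no claim about matrix-vector complexity.

Golub and von Matt [10] approximate secular functions by Gauss quadrature. The closest work in optimization is that of Al Daas and Gould [1], who bound the numerical rank of the family $(A+\sigma I)^{-1}b$ by $\lceil\pi^{-2}\log(16\gamma)\log(4/\epsilon)\rceil$. The cross-ratio $\gamma$ diverges as $\sigma$ approaches $-\lambda_1$. The bounds for general Markov functions in [3, 4] also require separation from the spectrum. Such bounds suggest that about $\log^2(1/\epsilon)$ poles should suffice. To our knowledge, neither the sharp exponent nor a lower bound for $\mathcal E_m$ was known.

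Root-exponential rates go back to Newman [13], whose rational functions we adapt. Stahl [14] found the exact asymptotics for the single function $x^\alpha$, and [16] is a recent exact result for prescribed poles. Our problem also involves a supremum over all spectral measures, and its error is measured in the root. Our tapered nodes follow the idea of [8, 15]. Our trial functions are of Bernstein–Szegő type, related to those in [4]. One step uses the maximum diversity principle of Leinster and Meckes [11].

## 2 The Projected Secular Equation

Given distinct shifts $\sigma_1,\dots,\sigma_k>-\lambda_1$, let the columns of $V$ be an orthonormal basis of
$$\mathcal V=\operatorname{span}\{v_1,\ b,\ (A+\sigma_1I)^{-1}b,\dots,(A+\sigma_kI)^{-1}b\}.$$
The projected secular equation uses
$$\hat\phi(\sigma)=\|(V^TAV+\sigma I)^{-1}V^Tb\|^2. \tag{1}$$

### 2.1 Existence and Uniqueness of the Root

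**Lemma 1.** *The function (1) defines a $(k+2)$-pole ASE with $\min_i\mu_i=\lambda_1$. In particular, its root satisfies $\hat\sigma(\rho)>\max\{0,-\lambda_1\}$.*

*Proof.* Diagonalize $V^TAV$ and discard terms of weight zero. All eigenvalues of this matrix are at least $\lambda_1$. The vector $V^Tv_1$ is an eigenvector for $\lambda_1$ and contributes the weight $c_1^2>0$. ∎

### 2.2 Error Analysis

**Theorem 1.** *For all sufficiently large $m$ and every easy-case instance, there are $k\le m-2$ shifts for which (1) satisfies*
$$\sup_{\rho>0}|\hat\sigma(\rho)-\sigma^*(\rho)|\le(1+o(1))\,\Delta\,\varepsilon_m .$$
*There are also shifts depending only on $m,\lambda_1,\lambda_n$ that achieve $(2+o(1))\Delta\varepsilon_m$. The $o(1)$ terms and the threshold on $m$ do not depend on $n$, $A$ or $b$.*

Appendix B gives the proof. It bounds $\hat\phi-\phi$ relative to the slope of $\phi$ and then applies the following fact.

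**Proposition 1.** *Let $\phi(s)=\int(\lambda+s)^{-2}d\nu(\lambda)$ for a nonzero finite positive measure $\nu$ on $[0,1]$, and let $\hat\phi$ be decreasing on $(0,\infty)$. Suppose that $0<\delta\le1/20$, $s_0>0$ and*
$$|\hat\phi(s)-\phi(s)|\le\min\{\eta,\delta s\}\,|\phi'(s)|\qquad(s\ge s_0).$$
*If $s^*,\hat s>0$ satisfy $\phi(s^*)=g(s^*)$ and $\hat\phi(\hat s)=g(\hat s)$, with $g$ nondecreasing between them, then $|\hat s-s^*|\le(1+10\delta)\eta+s_0$.*

*Proof.* Suppose that $\hat s>s^*$. We may assume $\hat s\ge s_0$. By convexity,
$$\hat\phi(\hat s)\ge\phi(s^*)\ge\phi(\hat s)+(\hat s-s^*)|\phi'(\hat s)|,$$
so $\hat s-s^*\le\eta$.

Suppose that $\hat s<s^*$. Put $s_1=\max\{\hat s,s_0\}$, $\eta_1=\min\{\eta,\delta s_1\}$ and $\eta_2=(1+10\delta)\eta_1\le\frac32\delta s_1$. Then
$$\phi(s_1)-\phi(s_1+\eta_2)\ge\eta_2(1+\tfrac32\delta)^{-3}|\phi'(s_1)|\ge\eta_1|\phi'(s_1)|.$$
Hence $\phi(s_1+\eta_2)\le\hat\phi(s_1)\le\hat\phi(\hat s)\le\phi(s^*)$, which gives $s^*\le s_1+\eta_2$. ∎

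Only the monotonicity of $g$ is used. Theorem 1 therefore also holds for the trust-region equation $\phi(\sigma)=r^2$, uniformly in the radius $r$.

## 3 The Extremal Secular Equations

The hard instance is a discretization of the semicircle law. For $s>0$ put $u=\sqrt{s/(1+s)}$ and $Y=\sqrt{s(1+s)}$. Up to a constant factor, the semicircle law on $[0,1]$ has the secular function
$$\phi_0(s)=\frac1\pi\int_0^1\frac{\sqrt{\lambda(1-\lambda)}}{(\lambda+s)^2}\,d\lambda=\frac{d}{ds}(Y-s).$$
It satisfies $|\phi_0'|=1/(4Y^3)$, and integrating this from $s$ to $\infty$ gives $\phi_0\le2s|\phi_0'|$.

Given $u_1,\dots,u_k\in(0,1)$, define
$$W(u)=\Big(\frac{1-u}{1+u}\Big)^3\prod_{j=1}^k\Big(\frac{u_j-u}{u_j+u}\Big)^2,\qquad \phi_\pm(s)=\frac{d}{ds}\Big(Y\,\frac{1\pm W}{1\mp W}-s\Big). \tag{2}$$

### 3.1 Existence of the Instance

**Lemma 2.** *Each of $\phi_+$ and $\phi_-$ has the form $\sum_{i=1}^{k+1}\beta_i/(\ell_i+s)^2$ with $\beta_i>0$ and $0<\ell_i<1$.*

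*Proof.* We have $W(-u)=1/W(u)$, and $|W|<1$ for $\operatorname{Re}u>0$. So $Z=(1\pm W)/(1\mp W)$ is an odd real rational function with positive real part in the right half-plane. By Foster's theorem [7], every such function has the form
$$Z(u)=\frac{\alpha}{u}+\alpha'u+\sum_i\frac{\alpha_iu}{u^2+\xi_i^2},\qquad\alpha,\alpha'\ge0,\quad\alpha_i,\xi_i>0.$$
Since $Z$ has degree $2k+3$, the sum has $k+1$ terms. With $\ell_i=\xi_i^2/(1+\xi_i^2)$,
$$YZ=\alpha(1+s)+\alpha's+\sum_i\alpha_i(1-\ell_i)\frac{s(1+s)}{\ell_i+s}.$$
This is an affine function of slope $Z(1)=1$, minus $\sum_i\alpha_i\ell_i(1-\ell_i)^2/(\ell_i+s)$. Subtract $s$ and differentiate. ∎

Using the poles and weights of $\phi_+$, set
$$A=\operatorname{diag}(2\ell_i-1),\qquad b_i=2\sqrt{\beta_i}. \tag{3}$$
This instance is in the easy case. Its secular function at $\sigma=1+2s$ equals $\phi_+(s)$.

### 3.2 Error Analysis

**Theorem 2.** *For all sufficiently large $m$, the nodes $u_j$ can be chosen so that the instance (3) has dimension $n\le m+\sqrt m$, has spectrum in $(-1,1)$, and satisfies*
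$$\mathcal E_m(A,b)\ge(2-o(1))\,\varepsilon_m.$$

Since $\Delta<2$, this matches Theorem 1, including the constant. The proof in Appendix C shows that a better ASE would have to cross $\phi_-$ too many times.

We next consider the random model of [9]. There $A_n=\widetilde A/\sqrt{2n}$, where $\widetilde A$ is symmetric with independent $\mathcal N(0,1)$ diagonal and $\mathcal N(0,1/2)$ upper-triangular entries.

**Theorem 3.** *Let $b_n\neq0$ be independent of $A_n$. For each fixed $m$, as $n\to\infty$, $\mathcal E_m(A_n,b_n)$ converges in probability to a number $\mathcal E_m^{\rm sc}$. As $m\to\infty$,*
$$\mathcal E_m^{\rm sc}=(1+o(1))\,\varepsilon_m.$$

Here $\Delta\to2$, so these instances are easier than the worst case by a factor of two. Appendix D gives the proof.

## 4 Implementation Details

The second equation of Theorem 1 is formed as follows.

**Step 1:** compute $\lambda_1$, $v_1$ and $\lambda_n$.

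**Step 2:** compute the nodes $t_j$ of Lemma 4 with $\psi=0$, and set $\sigma_j=-\lambda_1+\Delta/\sinh^2t_j$. The nodes depend only on $m$.

**Step 3:** solve the systems $(A+\sigma_jI)x_j=b$, form $V$, and diagonalize $V^TAV$.

**Output:** the poles and weights of $\hat\phi$.

The systems in Step 3 are independent of one another. Afterwards, for any $\rho$, each evaluation of the equation costs $O(m)$ operations.

**The selection of $m$.** By Theorems 1 and 2, $(1+o(1))\log^2(1/\epsilon)/(4\pi^2)$ poles are necessary and sufficient for a worst-case root error of $\epsilon\Delta$ as $\epsilon\to0$. The nodes are designed for this limit and have not been tuned or tested for small $m$.

## 5 Conclusion

The minimax root error of $m$-pole approximate secular equations, uniformly in $\rho$, is asymptotic to $\frac{256}{e}\Delta\sqrt m\,e^{-2\pi\sqrt m}$. Keeping the smallest eigenpairs as in [9] can leave a constant error, whereas a projection using a single eigenvector is asymptotically optimal. We have not determined the best constant when $A$ is restricted to be positive semidefinite.

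## Appendix A: Placement of the Nodes

All constants and $o(1)$ terms below are uniform in $t$ and in the instance. For $t>0$ we use the variables
$$s=\frac1{\sinh^2t},\qquad u=\frac1{\cosh t},\qquad\text{so that}\qquad\frac{dt}{ds}=-\frac{\tanh t}{2s},\qquad\frac{1-u}{1+u}=\tanh^2\frac t2 .$$

A *density* is an even, compactly supported function $D\ge0$ whose Lipschitz constant is at most a fixed absolute constant $\Lambda$. Put $N(t)=\int_0^tD$ and $k=\lfloor N(\infty)+\frac12\rfloor$. For $1\le j\le k$, the node $t_j$ is the least solution of $N(t_j)=j-\frac12$, and $s_j,u_j$ are the corresponding values of $s,u$. Define
$$B(t)=\prod_{j=1}^k\tanh\frac{t-t_j}2\tanh\frac{t+t_j}2=\prod_{j=1}^k\frac{u_j-u}{u_j+u},$$
$$K(t)=-\log\Big|\tanh\frac t2\Big|,\qquad U=K*D .$$
The kernel $K$ is even and positive, with exponential tails and integral $\pi^2/2$. Hence $U$ is Lipschitz and
$$2U=\pi^2D+O(1). \tag{4}$$

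**Lemma 3.** *Uniformly over densities and points $t$, as $D(t)\to\infty$,*
$$B(t)^2=O(e^{-2U(t)}),\qquad (B^2)'(t)=-4\pi D(t)e^{-2U(t)}\big(\sin2\pi N(t)+o(1)\big).$$

*Proof.* It suffices to treat sequences along which $d=D(t)\to\infty$ and $N(t)\to a$ modulo $1$. Put $z=t+\zeta/d$, with $\zeta$ in a compact subset of the open upper half-plane.

Let $\tilde N(v)$ be the signed number of points $\pm t_j$ between $0$ and $v$. Then $|\tilde N-N|\le\frac12$. Almost everywhere on $\{D>0\}$ we have $\tilde N-N=\chi(N)$, where $\chi(y)=\lfloor y+\frac12\rfloor-y$. Integration by parts gives
$$\log|B(z)|=\int\log\Big|\tanh\frac{z-v}2\Big|D(v)\,dv+\operatorname{Re}\int\frac{\tilde N(v)-N(v)}{\sinh(z-v)}\,dv. \tag{5}$$

*The first integral.* The quantity
$$\Big|\tanh\frac{v+i\eta}2\Big|^2=\frac{\cosh v-\cos\eta}{\cosh v+\cos\eta}$$
increases with $|\eta|$ for $|\eta|\le\pi/2$. So $K_\eta(v)=K(v)+\log|\tanh\frac{v+i\eta}2|$ lies between $0$ and $K(v)$. Differentiation in $\eta>0$ gives $\int K_\eta=\pi\eta$, and dominated convergence gives $\int|v|K_\eta\to0$ as $\eta\to0$. Since $D$ and $U$ are Lipschitz, the first integral in (5) equals $-U(t)+\pi\operatorname{Im}\zeta+o(1)$.

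*The second integral.* On the window $|v-t|\le d/(2\Lambda)$ we have $D\ge d/2$. Let $\chi_1$ be a periodic primitive of $\chi$. On any subinterval of the window,
$$\int\chi(N)\,dv=\Big[\frac{\chi_1(N)}{D}\Big]+\int\frac{\chi_1(N)D'}{D^2}\,dv=O(1/d).$$
Fix a large $X$. On $|v-t|\ge X/d$, the kernel $1/\sinh(z-v)$ has supremum and total variation $O(d/X)$. After integration by parts, this part of the window therefore contributes $O(1/X)$. The exterior of the window contributes $o(1)$.

On $|v-t|\le X/d$, substitute $v=t+y/d$ and use $N(v)=N(t)+y+o(1)$. Letting $d\to\infty$ and then $X\to\infty$, the second term of (5) tends to
$$\operatorname{Re}\int_{-\infty}^\infty\frac{\chi(a+y)}{\zeta-y}\,dy=\log\big|1+e^{2\pi i(a+\zeta)}\big|.$$
This evaluation uses $\chi(y)=\sum_{j\ge1}(-1)^j\sin(2\pi jy)/(\pi j)$ and residues. One integration by parts justifies working term by term.

*Conclusion.* We have shown that $e^{U(t)}|B(t+\zeta/d)|\to|2\cos\pi(a+\zeta)|$ locally uniformly in the upper half-plane. The monotonicity in $|\eta|$ makes these functions locally bounded on $\mathbb C$. By Montel's theorem, and because $B$ is real on the real axis,
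$$e^{2U(t)}B(t+\zeta/d)^2\to4\cos^2\pi(a+\zeta)$$
locally uniformly on $\mathbb C$. Take the value and the derivative at $\zeta=0$. ∎

For large $T$ put
$$R=T^{1/4},\qquad\varepsilon=\frac{128}{\pi}e^{-2T},\qquad D_0(t)=\frac{v+\log(1+v)}{\pi^2}\ \ \text{with } v=2(T-|t|)_+ .$$
Direct integration gives $\pi^2\int_0^TD_0=T^2+T\log(2T/e)+O(\log T)$. So if $m=\int_0^TD_0\pm T^{3/4}$, then $\pi\sqrt m=T+\frac12\log(2T/e)+o(1)$, and
$$\varepsilon=(1+o(1))\,\varepsilon_m. \tag{6}$$
Within distance $R/2$ of $[R,T-R]$ we have $D_0''=O(R^{-2})$. Since $K$ is even, $2K*D_0=\pi^2D_0+o(1)$ on that interval. Therefore
$$128\pi D_0(t)\,e^{-2t-2(K*D_0)(t)}=(1+o(1))\,\varepsilon\qquad(R\le t\le T-R). \tag{7}$$

**Lemma 4.** *Define $T$ by $m=\int_0^TD_0+T^{3/4}$. Suppose that $\psi:\mathbb R\to\mathbb R$ and its first three derivatives are bounded by an absolute constant, and that $\int_0^T\psi\le C\log T$. For large $m$ there is a density with $k\le m-2$ such that, on $[0,T+R]$,*
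$$D\ge R/3,\qquad128\pi De^{\psi-2t-2U}\le(1+o(1))\,\varepsilon. \tag{8}$$
*On $[0,R]$, the left side of the second inequality is $o(\varepsilon)$.*

*Proof.* Put
$$D_1(t)=\frac{\psi(t)}{\pi^2}+\frac1{2\pi^2}\int_0^\infty\frac{2\psi(t)-\psi(t+v)-\psi(t-v)}{\sinh^2v}\,dv .$$
This function is bounded and Lipschitz. The map $\psi\mapsto D_1$ has Fourier symbol $\frac{\xi}{2\pi}\coth\frac{\pi\xi}2$, while $\widehat K(\xi)=\frac\pi\xi\tanh\frac{\pi\xi}2$. Thus $2K*D_1=\psi$, first for compactly supported $\psi$ and then in general by dominated convergence. The integral of the numerator over $t\in[0,T]$ is $O(v^2)$, so $\int_0^TD_1\le O(\log T)$.

For $0\le t\le T$ set
$$S(t)=(2R-\min\{t,T-t\})_+,\qquad D=D_0+D_1+S.$$
Beyond $T$, continue $D$ with slope $-1$ until it vanishes, and then extend it evenly. On $[0,T]$ we have $D_0+S\ge4R/\pi^2$, and $D(T)=2R+O(1)$. Hence $D\ge R/3$ on $[0,T+R]$. Also $k\le\int_0^TD_0+O(R^2)\le m-2$.

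Suppose that $t\in[0,T]$ and $S(t)\le\sqrt R$. Then $t\in[R,T-R]$ and $D=(1+o(1))D_0$. Moreover, $D\ge D_0+D_1$ on $[0,T]$, and the same holds up to $O(1)$ elsewhere. So $2U\ge2K*D_0+\psi-o(1)$ at $t$, and (7) gives (8).

At every other $t\in[0,T+R]$, including all $t\le R$, we have $d:=D-D_0\ge\sqrt R/2$. By (4),
$$De^{-2t-2U}\le C\,(1+D_0)e^{-2t-\pi^2D_0}\,(1+d)e^{-\pi^2d}=o(e^{-2T}).\qquad∎$$

## Appendix B: Proof of Theorem 1

We first construct the function $\psi$ that adapts the nodes to the instance. Let
$$P(y)=\tfrac1\pi\operatorname{sech}y,\qquad Q(y)=\tfrac2\pi\operatorname{sech}^3y.$$
Both have integral $1$.

**Lemma 5.** *Let $\omega\ne0$ be a finitely supported positive measure on $\mathbb R$, and put*
$$M=Q*\omega,\qquad\psi=P*\log M-\log M+P*(\omega/M)-1 .$$

*(a) The function $\psi$ satisfies the hypotheses of Lemma 4.*

*(b) For each $\delta>0$ there is $l$, depending only on $\delta$, with the following property. For every $\tau\in\mathbb R$, some real polynomial $q$ of degree at most $l$ has $q(0)=1$, $q(\pm1)=0$ and*
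$$\frac1{M(\tau)}\int|q(e^{i\theta})|^2\,Q(y-\tau)\,d\omega(y)\le\tfrac12e^{\psi(\tau)+\delta},\qquad\text{where }\cos\theta=\tanh(y-\tau).$$

*Proof.* (a) Since $|Q^{(j)}|\le C_jQ$, each derivative of $L=\log M$ of positive order is bounded by an absolute constant, and $|L'|\le3$. The measure $\omega/M$ has mass at most $1/Q(1)$ on each unit interval. These facts bound $\psi$ and its derivatives.

Next,
$$\int_0^T(L(t+v)-L(t))\,dt=v\,(L(T)-L(0))+O(v^2).$$
Since $P$ is even, $\int_0^T(P*L-L)=O(1)$. Also $\int_0^TP*(\omega/M)=(\omega/M)([0,T])+O(1)$. It remains to prove
$$(\omega/M)([0,T])\le T+O(\log T). \tag{9}$$

This is an instance of the principle in [11], and we include a proof. Deleting the atoms outside $[0,T]$ can only increase the left side. Let $y_i$ be the remaining atoms (if there are none, (9) is trivial), and let $Q_{ij}=Q(y_i-y_j)>0$. Maximize $\sum_iw_i/M_i$, where $M_i=\sum_jQ_{ij}w_j$, over probability vectors $w$. The objective is scale invariant, so on the support of a maximizer
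$$1/M_i=\sum_jQ_{ij}w_j/M_j^2 .$$
Taking the index with the least $M_i$ shows that all $M_j$ on the support are equal. The maximum is therefore $1/\sum_{ij}Q_{ij}w_iw_j$.

The kernel $Q$ is positive definite, because $\operatorname{sech}$ is. Apply Cauchy–Schwarz for this kernel to $w$ and to Lebesgue measure on $[-\log T,T+\log T]$. This gives
$$(1-O(T^{-3}))^2\le(T+2\log T)\sum_{ij}Q_{ij}w_iw_j,$$
which proves (9).

(b) Write $v=y-\tau$, so that $|\sin\theta|=\operatorname{sech}v$ and $|d\theta|/\pi=P(v)\,dv$. Regard
$$\Phi=\cosh^4v\;\frac{M(\tau)}{M(y)}$$
as an even function of $\theta$. The geometric mean of $|\sin\theta|$ is $\frac12$, so the geometric mean of $\Phi$ is $\Gamma=16M(\tau)e^{-(P*L)(\tau)}$. Moreover, $e^{|v|}/16\le\Phi\le e^{7|v|}$.

We can thus truncate $\Phi$ at a height depending only on $\delta$, while lowering its geometric mean by a factor of at most $e^{\delta/3}$. The truncation is at least $1/16$, and its Lipschitz constant in $\theta$ depends only on $\delta$. So a Fejér mean, of degree depending only on $\delta$, approximates it within a factor $e^{\delta/3}$.

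By the Fejér–Riesz theorem, this mean equals $|q_1(e^{i\theta})|^2$ for a real polynomial $q_1$ with no zeros in the closed unit disk. Its geometric mean is $q_1(0)^2$. Put $q(z)=(1-z^2)q_1(z)/q_1(0)$. Then
$$|q(e^{i\theta})|^2\le4\operatorname{sech}^2v\cdot\frac{e^{\delta}\Phi}{\Gamma}=\frac{e^\delta}4\cosh^2v\,\frac{e^{(P*L)(\tau)}}{M(y)} .$$
Since $Q(v)\cosh^2v=2P(v)$, the left side in (b) is at most the value at $\tau$ of $\frac12e^{\delta+P*L-L}\,P*(\omega/M)$. Now use $x\le e^{x-1}$. ∎

**Normalization.** Replace $A,b$ by $(A-\lambda_1I)/\Delta,\ b/\Delta$, and put $s=(\sigma+\lambda_1)/\Delta$. The spectrum now lies in $[0,1]$, and both roots are positive by Lemma 1.

Let $\xi_i=\sqrt{\lambda_i/(1-\lambda_i)}\in[0,\infty]$ and $\tau=\log(2/u)=t+O(e^{-2t})$. For $0<\lambda_i<1$ put $y_i=\log(2/\xi_i)$. Then
$$\lambda_i+s=(1+s)(1-\lambda_i)(\xi_i^2+u^2)=2Y\sqrt{\lambda_i(1-\lambda_i)}\,\cosh(y_i-\tau). \tag{10}$$
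Let $\omega$ place mass $c_i^2(\lambda_i(1-\lambda_i))^{-3/2}$ at each such $y_i$. If $\omega=0$, one shift makes $\mathcal V$ invariant under $A$, and the projection is exact. Otherwise take $\psi$ from Lemma 5 and the shifts $s_j$ from Lemma 4.

**A variational bound.** Define
$$G(s)=b^T(A+sI)^{-1}b-b^TV(V^TAV+sI)^{-1}V^Tb,\qquad\text{so that }G'=\hat\phi-\phi .$$
Let $\operatorname{Re}s>0$. Let $r$ be a rational function with $r(-s)=1$ whose poles are simple and lie in $\{-s_1,\dots,-s_k,\infty\}$. We claim that
$$|G(s)|\le\frac1{\cos^2(\arg s)}\sum_i\frac{c_i^2\,|r(\lambda_i)|^2}{|\lambda_i+s|}. \tag{11}$$

Put $x=(A+sI)^{-1}b$, $d=x-V(V^TAV+sI)^{-1}V^Tb$ and $d'=r(A)x$. The function $(1-r(\lambda))/(\lambda+s)$ is a combination of $1$ and the functions $1/(\lambda+s_j)$. Hence $d-d'$ lies in the complex span of $\mathcal V$. Since $V^T(A+sI)d=0$,
$$G(s)=d^T(A+sI)d,\qquad d^*(A+sI)d=d'^*(A+sI)d.$$
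In the norm defined by the matrix $|A+sI|$, these identities give $|G|\le\|d\|^2$ and $\cos(\arg s)\|d\|^2\le\|d'\|\|d\|$. This proves (11).

**Trial functions.** Fix $t\in(0,T+R]$. By continuity we may assume that $t$ is not a node. Put $u_0=1$ and
$$\tilde B(w)=\prod_{j=0}^k\frac{u_j-w}{u_j+w},\qquad H(s)=\frac{G(s)}{\tilde B(u)^2},\qquad\Theta=\frac{|H(s)|}{s^2|\phi'(s)|}.$$
Let $q$ be a real polynomial of degree at most a fixed $l$, with $q(0)=1$. Let $J$ index the $l+3$ nodes nearest to $t$. These lie within $O(l/R)$ of $t$. Define
$$f(w)=\frac{q\big(\frac{u-w}{u+w}\big)}{(w+u)^2}\prod_{j\in J}\frac{w+u}{w+u_j},\qquad r=\frac{\tilde B(u)}{f(u)}\Big(\frac{f(w)}{\tilde B(w)}+\frac{f(-w)}{\tilde B(-w)}\Big).$$
The function $r$ is even in $w$, is bounded at $w=\infty$, and has at most simple poles at $\pm u_0,\dots,\pm u_k$. Since $f(-u)=0$, it equals $1$ at $w=u$. Under the substitution $w^2=\lambda/(\lambda-1)$, it is therefore admissible in (11).

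The eigenvalue $\lambda_i$ corresponds to $w=i\xi_i$, where $|\tilde B|=1$. For $\operatorname{Re}w\ge0$, the product over $J$ is $1+o(1)$. By (10), $u^2/(u^2+\xi_i^2)\le s/(\lambda_i+s)$. Thus
$$|r(\lambda_i)|\le(8+o(1))\,|\tilde B(u)|\,\frac{s}{\lambda_i+s}\,|q(z_i)|,\qquad z_i=\frac{u-i\xi_i}{u+i\xi_i}.$$
Since $|\phi'|=2\sum_ic_i^2(\lambda_i+s)^{-3}$, (11) yields
$$\Theta\le(32+o(1))\sum_ip_i|q(z_i)|^2,\qquad p_i=\frac{c_i^2(\lambda_i+s)^{-3}}{\sum_jc_j^2(\lambda_j+s)^{-3}}. \tag{12}$$

The choice $q=1$ gives $\Theta\le32+o(1)$. Now take $q$ from Lemma 5(b). Eigenvalues equal to $0$ or $1$ have $z_i=\pm1$ and contribute nothing. For the others, $\operatorname{Re}z_i=\tanh(y_i-\tau)$, and (10) bounds $p_i$ by $Q(y_i-\tau)/M(\tau)$ times the mass placed at $y_i$. Since $\delta$ is arbitrary and the nodes do not depend on it,
$$\Theta\le(16+o(1))\,e^{\psi(\tau)}. \tag{13}$$

We also need a bound on $H'$. For complex $s'$ with $|s'-s|\le s/2$, put $u'=\sqrt{s'/(1+s')}$. Then $|u'|\asymp u$ and $|\arg s'|\le\pi/6$. Repeat the construction with $u'$ in place of $u$, with $q=1$, and with the three nodes nearest to $t$. We get $|f(\pm i\xi)/f(u')|\le Cu^2/(u^2+\xi^2)$, so (11) gives $|H(s')|\le Cs^2|\phi'(s)|$. The singularities of $H$ at the nodes are thus removable, and Cauchy's estimate gives $|H'(s)|\le Cs|\phi'(s)|$.

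**The root error.** We have $G=\tanh^4(t/2)\,B^2H$, together with
$$\Big|\frac d{ds}\big(\tanh^4\tfrac t2\,B^2\big)\Big|\le\frac{\tanh^4(t/2)}{2s}\big(|(B^2)'(t)|+4B^2\big),\qquad s\tanh^4\tfrac t2\le4e^{-2t}.$$
With Lemma 3, these give
$$\frac{|\hat\phi-\phi|}{|\phi'|}\le e^{-2t}\big(2\Theta|(B^2)'|+CB^2\big)\le(8\pi\Theta+o(1))\,De^{-2t-2U}\qquad(0<t\le T+R). \tag{14}$$

The function $\psi$ is bounded, and $\psi(\tau)=\psi(t)+o(1)$ for $t\ge R$. So (13) and Lemma 4 bound (14) by $(1+o(1))\varepsilon$. The right side of (14) is also $o(s)$, because $De^{-2U}=o(1)$ and $s\ge4e^{-2t}$.

Apply Proposition 1 with $s_0=\sinh^{-2}(T+R)=o(\varepsilon)$. The error in $s$ is at most $(1+o(1))\varepsilon$ for every $\rho$. Multiplying by $\Delta$ and using (6) proves the first claim. For the second, use Lemma 4 with $\psi=0$, and insert $\Theta\le32+o(1)$ in (14). ∎

## Appendix C: Proof of Theorem 2

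For any density, use its nodes $u_j$ in (2). Then $W=\tanh^6(t/2)B^2$ and
$$\phi_\pm-\phi_0=\pm\frac d{ds}\,\frac{2YW}{1\mp W}.$$
Differentiate, using $0<Y'\le Y/s$, $|\phi_0'|=1/(4Y^3)$ and Lemma 3. As $D(t)\to\infty$,
$$\frac{\phi_\pm-\phi_0}{|\phi_0'|}=\pm16\pi\gamma\,e^{-2U}\Big(D\tanh t\,\big(\sin2\pi N+o(1)\big)+O(1)\Big), \tag{15}$$
where $\gamma(t)=\cosh^4t/(1+\cosh t)^6$. We have $ce^{-2t}\le\gamma\le4e^{-2t}\le s$, and $\gamma\sim4e^{-2t}$ as $t\to\infty$.

**The nodes.** Define $T$ by $m=\int_0^TD_0-T^{3/4}$, and take
$$D(t)=D_0(t)-(2R-|t|)_+ .$$
Then $k=m+T^{3/4}+O(\sqrt T)$. As $T\sim\pi\sqrt m$, we get $n=k+1\le m+\sqrt m$ for large $m$.

Call $t\in[T^{-1/2},T-R]$ a *test point* if $N(t)\in\frac14+\frac12\mathbb Z$. There are $2k-O(\sqrt T)\ge m+k+2$ test points. At these points $\sin2\pi N=\pm1$ alternates, $D\tanh t\to\infty$, and $\varepsilon=o(s)$. By (15), both $\phi_+-\phi_-$ and $\phi_0-\phi_-$ alternate in sign there, and
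$$|\phi_+-\phi_-|=(2+o(1))\,h\,|\phi_0'|,\qquad|\phi_0-\phi_-|=(1+o(1))\,h\,|\phi_0'|, \tag{16}$$
where $h=16\pi\gamma De^{-2U}\tanh t$. There are two kinds of test points.

- If $t\ge2R-\sqrt R$, then $s=o(1)$, $D=(1+o(1))D_0$ and $U\le K*D_0$. By (7), $h\ge(\frac12-o(1))\varepsilon$.
- If $t<2R-\sqrt R$, then (4) gives $h\ge cT^{-1/2}e^{\pi^2\sqrt R}\varepsilon$, so $h/\varepsilon\to\infty$.

Within distance $1$ of a test point, (15) gives $\phi_+-\phi_0=o(s|\phi_0'|)$. By convexity, for each fixed $\delta\in(0,\frac12)$,
$$|\phi_+'(s)|\le\frac{\phi_+((1-\delta)s)-\phi_+(s)}{\delta s}\le\big((1-\delta)^{-3}+o(1)\big)|\phi_0'(s)|.$$
Hence, at the test points,
$$|\phi_+'|\le(1+o(1))|\phi_0'|,\qquad\phi_+\le3s|\phi_0'|. \tag{17}$$

**Alternation.** Fix $\vartheta\in(0,1)$ and put $\eta=\vartheta\varepsilon$. Suppose that some $m$-pole ASE has error at most $2\eta$ on the instance (3) for every $\rho$. In the variable $s=(\sigma-1)/2$, its error is at most $\eta$. As $\rho\to0$, the true root $\sigma^*$ tends to $\max\{0,-\lambda_1\}<1$. So all poles of $\hat\phi$ lie in $s\le\eta$, to the left of every test point.

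Given a test point, choose $\rho$ so that its value of $s$ is the approximate root. The true root $s'$ satisfies $|s'-s|\le\eta$ and
$$\frac{\hat\phi(s)}{(1+2s)^2}=\frac1{\rho^2}=\frac{\phi_+(s')}{(1+2s')^2}.$$
Since $\eta=o(s)$, both $\phi_+$ and $\phi_+'$ change by a factor $1+o(1)$ between $s$ and $s'$. The mean value theorem and (17) give
$$|\hat\phi(s)-\phi_+(s)|\le(1+o(1))\,\eta\,\Big(1+\frac{12s}{1+2s}\Big)|\phi_0'(s)| .$$
For large $m$, (16) shows that this is smaller than $|\phi_+-\phi_-|$ at both kinds of test points. Thus $\hat\phi-\phi_-$ strictly alternates in sign at the test points. It has at least $m+k+1$ zeros to the right of all its poles.

On the other hand, $\hat\phi-\phi_-$ is a nonzero combination of $p\le m+k+1$ functions $(\mu_i'+s)^{-2}$ with distinct $\mu_i'$. For distinct $z_1,\dots,z_p$ with all $\mu_i'+z_j>0$, Borchardt's identity [5] states that
$$\det\big[(\mu_i'+z_j)^{-2}\big]=\det\big[(\mu_i'+z_j)^{-1}\big]\;\operatorname{per}\big[(\mu_i'+z_j)^{-1}\big].$$
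The Cauchy determinant is nonzero and the permanent is positive. So the combination has at most $p-1\le m+k$ such zeros, a contradiction.

Hence $\mathcal E_m(A,b)\ge2\vartheta\varepsilon$ for all large $m$. Since $\vartheta<1$ is arbitrary, (6) completes the proof. ∎

## Appendix D: Random Gaussian Matrices

We now prove Theorem 3. Multiplying $\phi$ and $\hat\phi$ by a common positive constant only reparametrizes $\rho$, so we may take $\|b_n\|=1$. Define $\mathcal E_m^{\rm sc}$ as in Definition 1, using the secular function of the semicircle law on $[-1,1]$. That function is a constant multiple of $\phi_0(s)$ with $\sigma=1+2s$. It diverges as $s\downarrow0$, so its root exists for every $\rho$.

**The limit in $n$.** We use three standard facts [2]: the empirical eigenvalue distribution of $A_n$ converges to the semicircle law, the extreme eigenvalues converge to $\pm1$, and the eigenvector matrix is Haar distributed and independent of the eigenvalues. Consequently $c_1\neq0$ almost surely, and $\sum_ic_i^2\delta_{\lambda_i}$ converges weakly in probability to the semicircle law.

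The quantile functions of these measures are monotone and converge pointwise on $[0,1]$, including the endpoints, to a continuous limit. They therefore converge uniformly, in probability.

If two quantile functions differ by at most $\delta$, then each secular function at $\sigma+\delta$ is at most the other at $\sigma$. Their roots then differ by at most $\delta$ for every $\rho$. Thus $\mathcal E_m(A_n,b_n)\to\mathcal E_m^{\rm sc}$ in probability.

**Lower bound.** Repeat the alternation argument of Appendix C with $\phi_0$ in place of $\phi_+$ and with $\eta=\vartheta\varepsilon/2$. The bounds (17) hold for $\phi_0$, and its root tends to $s=0$ as $\rho\to0$. The second relation in (16) gives the same contradiction. So $\mathcal E_m^{\rm sc}\ge(1-o(1))\varepsilon_m$.

**Upper bound.** Use the density of Lemma 4 with $\psi=0$, and put $s_0=\sinh^{-2}(T+R)$. By (15) and (8), for $s\ge s_0$ the ratio $|\phi_--\phi_0|/|\phi_0'|$ is at most $(\frac12+o(1))\varepsilon$, and it is also $o(s)$.

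Move a small weight $a>0$ from one pole of $\phi_-$ to the origin. The result $\hat\phi$ has $k+2\le m$ poles, and its root in $s$ is positive. It differs from $\phi_-$ by at most $2a/s^3$. Since $s^3|\phi_0'|$ is bounded below on $[s_0,\infty)$, both bounds on the ratio persist when $a$ is small enough.

Proposition 1 now bounds the error in $s$ by $(\frac12+o(1))\varepsilon$. The error in $\sigma$ is twice as large, so (6) gives $\mathcal E_m^{\rm sc}\le(1+o(1))\varepsilon_m$. ∎
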